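# The Batch Complexity of Top Arm Identification in Multi-Armed Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a $(b,r)$-batch bandit, each batch contains at most $b$ pulls, of which at most $r$ go to any one arm. We determine, up to universal constants, how many batches are needed to identify the top $k$ arms with fixed confidence. The result holds for every $k$, $b$ and $r$, and on each individual Gaussian instance. The answer is $W/b+D/r+\Lambda$, where $W$ measures the total number of pulls, $D$ the pulls of a single arm, and $\Lambda$ is the length of an explicit recursion on the gaps. We also give an algorithm that knows nothing about the instance and is always within doubly logarithmic factors of this optimum. It improves each of the three terms in the BatchRacing bound of Jun, Jamieson, Nowak and Zhu.

## 1 Introduction

We study exact top-$k$ identification among $n$ stochastic arms. The rewards of arm $i$ are i.i.d. and 1-sub-Gaussian with mean $\mu_i$, which covers rewards in $[0,1]$ and unit-variance Gaussians. For the analysis, number the arms so that $\mu_1\ge\dots\ge\mu_k>\mu_{k+1}\ge\dots\ge\mu_n$. Arms $1,\dots,k$ form the *top side* and the rest form the *bottom side*. The gap $\Delta_i$ is $\mu_i-\mu_{k+1}$ for a top arm and $\mu_k-\mu_i$ for a bottom arm. Let $\Delta_{(j)}$ be the $j$-th smallest gap, and put $\Delta=\Delta_{(1)}$, $\lambda_i=\log(e/\Delta_i)$ and $\lambda=\log(e/\Delta)$.

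In the $(b,r)$-batch setting of Jun et al. [1], a batch has at most $b$ pulls and at most $r\le b$ pulls of any arm. Their main theorem says that, with probability $1-\delta$, BatchRacing finds the top $k$ arms within

$$O\Big(\frac1b\sum_i\Delta_i^{-2}\log\frac{n\lambda_i}{\delta}+\frac1r\Delta^{-2}\log\frac{n\lambda}{\delta}+\log n\Big)\tag{1}$$

batches. They ask for a lower bound, and in particular for the true role of $r$.

Theorem 1 answers this question with matching upper and lower bounds on each instance. Theorem 2 replaces (1) by a stronger bound of the same high-probability form, for one algorithm that works on all instances.

Throughout, $0<\delta\le0.1$. An algorithm is *$\delta$-correct* if, on every 1-sub-Gaussian instance with a unique top-$k$ set, it stops and returns that set with probability at least $1-\delta$. Complexity bounds are stated for $\mu_1-\mu_n\le1$. The symbols $O$, $\Omega$ and $\lesssim$ hide only universal constants.

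## 2 Related Work

For sequential top-$k$ identification, Chen, Li and Qiao [2] and Simchowitz, Jamieson and Recht [3] proved instance-wise lower bounds. Our terms $C_i$ below are a reformulation of those in [2], whose algorithm matches them up to $\log\log n$ and $\log\log(1/\Delta)$ factors. For $k=1$, Aronow, Kallus and Lopatto [4] and Yao, Zhao and Zhou [5] recently proved Chen and Li's gap-entropy conjecture. Theorem 1 gives their rate when $k=b=r=1$. The entropy step of our lower bound is the argument of [4], and so is the device of repeating an instance-tuned test alongside a fallback algorithm.

Another line of work counts rounds whose sizes are unrestricted. Agarwal et al. [6] showed that about $\log^*n$ rounds are necessary and sufficient for the optimal worst-case sample size when the gap is known. Jin et al. [7] treat unknown gaps in $O(\log^*n\cdot\log(1/\Delta))$ rounds. Jin, Zhang and Zhou [8] bound the number of rounds for $k=1$ by an instance-dependent recursion. It differs from ours and allows logarithmic losses in the sample size. Tuynman and Degenne [9] prove round lower bounds for sample-efficient algorithms. These works do not have the limit $r$. Grover et al. [10] extend BatchRacing to delayed feedback.

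We also use three standard ideas: greedy scheduling [11], verifying a candidate answer on fresh samples [12], and knockout tournaments with growing sample sizes [13].

## 3 The Instance-wise Setting

Let $B^*$ be the infimum, over $\delta$-correct algorithms, of the expected number of batches on the given instance when its arms are labelled uniformly at random. As in [4, 5], the algorithm may be tuned to the instance, but it must be correct on all instances.

Let $g_{i,\rho}$ be the distance from $\mu_i$ to the $\rho$-th nearest mean on the opposite side, so that $g_{i,1}=\Delta_i$. Define the scale $s(i)$ by $2^{-s(i)-1}<\Delta_i\le2^{-s(i)}$. Let $H=\sum_i\Delta_i^{-2}$, and let $q_s$ be the fraction of $H$ contributed by scale $s$. Put

$$C_i=\max_\rho\frac{\log 2\rho}{g_{i,\rho}^2},\qquad W=\sum_i\Big(C_i+\Delta_i^{-2}\log\frac1{\delta q_{s(i)}}\Big),\qquad D=\max_j\frac{\log(j/\delta)}{\Delta_{(j)}^2}.$$

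The remaining quantity is defined by

$$Z(z)=\sum_ie^{-z\Delta_i^2},\qquad z_0=0,\quad z_{u+1}=z_u+\frac b{Z(z_u)},\qquad\Lambda=\min\{u:Z(z_u)\le1\}.$$

Informally, $Z(z)$ arms still look borderline after $z$ pulls each, and the next batch is shared among them. Note that $\Lambda$ depends on neither $\delta$ nor $r$. We will use

$$\max_iC_i\le D\le\max_iC_i+\Delta^{-2}\log\tfrac1\delta\le W,\qquad Z(aD)\le2\delta^a\quad(a\ge2).\tag{2}$$

The first inequality holds because $g_{i,\rho}\ge\Delta_{(\rho)}$. For the second, at least $\lceil j/2\rceil$ of the $j$ smallest gaps lie on one side, so $\max(C_k,C_{k+1})\ge\Delta_{(j)}^{-2}\log j$. The last follows from $e^{-aD\Delta_{(j)}^2}\le(\delta/j)^a$.

The lower bound rests on the fact that the pull count of one arm cannot jump far unless many other arms are also pulled heavily. Call an algorithm *symmetric* if it starts by relabelling the arms uniformly at random. Let $T_i$ be the final pull count of arm $i$, and let $Z_i(z)=\sum_\rho e^{-zg_{i,\rho}^2}$.

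**Lemma 1.** *Suppose a symmetric $\delta$-correct algorithm stops almost surely on a unit-variance Gaussian instance. Let $K_*=10^4e^5$, $0\le z<z'$ and $Z_i(z)\ge K_*$. Then $P(T_i>z)\ge1/3$. Moreover, at least one of the following holds:*

*(a) with probability at least $1/4$, the pull count of $i$ lies in $(z,z')$ after some batch;*

*(b) $E\,|\{j:T_j\ge z'\}|\ge Z_i(z)/K_*$.*

For the upper bound, an arm first takes a cheap pilot sample and then a test whose size the pilot selects. Let $\theta=(\mu_k+\mu_{k+1})/2$, $d_i=|\mu_i-\theta|\in[\Delta_i/2,\Delta_i]$ and $\varepsilon_s=2^{-s}$. For $s\ge0$ define

$$\pi_s=\frac16\sum_{s'}\big(q_{s'}+\mathbf 1\{s'=s(k)\}\big)2^{-|s-s'|},\qquad m_s^-=\Big\lceil\frac4{\varepsilon_s^2}\log\frac1{\delta\pi_s}+\max_{\rho\le k}\frac{4\log2\rho}{(\varepsilon_s+d_{k+1-\rho})^2}\Big\rceil.$$

Define $m_s^+$ in the same way with $d_{k+\rho}$, $\rho\le n-k$. The sign $+$ refers to the top side and $-$ to the bottom side. Let $\Gamma_s^\sigma$ be the set of arms $j$ on side $\sigma$ with $d_j<16\varepsilon_s$. For $j$ on side $\sigma$ put $m(j)=m^\sigma_{s(j)+5}$, and let $\bar m=\lceil\max\{64D,\max_jm(j)\}\rceil$. The following procedure uses the list of means but not the labels.

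**Algorithm 1: Label** (run for every arm)

Let $T$ be the arm's current pull count and $x$ its current empirical mean minus $\theta$. To *inspect* is to assign the label $\sigma$ if $T\ge m_s^\sigma$ and $\sigma x\ge\varepsilon_s$ for some $s$.

1. For $u=1,\dots,\Lambda$:
   - (a) Raise $T$ to at least $\min\{\lceil32z_u\rceil,\bar m\}$.
   - (b) If $x\ne0$, let $\sigma$ be its sign and $s$ the least index with $\varepsilon_s\le|x|/4$. If $|\Gamma_s^\sigma|>Z(z_u)$, raise $T$ to at least $m_s^\sigma$.
   - (c) Inspect. Halt if the arm is labelled or $T=\bar m$.
2. Raise $T$ to $\bar m$, inspect, and halt.

**Theorem 1.** *Let $\Phi=W/b+D/r+\Lambda$. For all $1\le k<n$ and $1\le r\le b$, every instance satisfies $B^*=O(\Phi)$, and every unit-variance Gaussian instance satisfies*

$$B^*=\Theta\Big(\frac Wb+\frac Dr+\Lambda\Big).$$

*On a Gaussian instance, any $\delta$-correct algorithm that returns the answer within $B$ batches with probability $1-\delta$ under every labelling also has $B=\Omega(\Phi)$.*

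All proofs are in the supplementary material. The theorem shows that the limit $r$ costs exactly the additive term $D/r$, in which the $j$-th hardest arm pays $\log j$ rather than $\log n$.

The last term obeys $\Lambda\le2H/b+\log_2n+1$, since each step either halves $Z$ or covers at least $b/2$ of $\int_0^\infty Z=H$. It can dominate the other two. Take $k=1$ and $\delta=0.1$.

- If all gaps equal 1 and $b=r=n$, then $z_{u+1}=z_u+e^{z_u}$ and $B^*=\Theta(\log^*n)$. The bound (1) gives $O(\log n)$.
- If $\Delta_j^2=(j-1)/n$ for $j\ge2$ and $b=r=\lceil n\log^2n\rceil$, then $Z(z)=\Theta(n/(1+z))$ on $[0,n]$ and $B^*=\Theta(\log n/\log\log n)$. Here the first two terms of (1) are $O(1)$, so its additive term cannot be replaced by $o(\log n/\log\log n)$ for any algorithm.

## 4 The Unknown Instance Setting

We now give an algorithm whose only inputs are $n,k,b,r,\delta$. It races the surviving arms, but compares them with reference values supplied by a separate routine. The comparison with the $\rho$-th weakest top arm pays for $\log\rho$ rather than $\log n$. Every step below uses fresh rewards.

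**Algorithm 2: Scout**$(S,k',\tau,M,\eta)$, for integers $\tau\le M$ and $\eta\le1/4$

Let $N=|S|$, $M'=\min\{M,\tau\lceil\log2N\rceil\}$, $\gamma=\min\{\lceil1/\eta\rceil,4\lceil\log2N\rceil\}$, $R=\lceil\log_\gamma(M'/\tau)\rceil$ and $\rho_0=\min\{k',\lfloor N^{1/4}\rfloor\}$.

1. Pull every arm $\tau$ times.
2. Place the arms in $N$ slots in uniformly random order. Vacate the slots of the $k'-\rho_0$ empirically best arms.
3. For $h=1,\dots,R$, pull every arm still present $2^h\tau$ times, and keep only the empirically best arm in each consecutive block of $\gamma^h$ slots.
4. Pull every remaining arm $M'$ times.
5. An average of $m$ rewards from step 1 or 4, minus the radius $\sqrt{2\log(4N/\eta)/m}$, is a lower confidence bound (LCB). Give each arm its largest LCB. For $\rho\le k'$, return the $(k'+1-\rho)$-th largest of these as $L_\rho$.

Say that a bottom arm $j\in[n]$ is *served* if $L_\rho\ge\mu_j+g_{j,\rho}/2$ for all $\rho\le k'$. The right side equals $(\mu_j+\mu_{k+1-\rho})/2$, so every arm below a served arm is served. For top arms the definition is symmetric.

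**Lemma 2.** *Let $K_0$ be a sufficiently large constant. Suppose $S$ contains exactly $k'$ top arms, $0<k'<N$, and let $\mu_\rho(S)$ be the $\rho$-th smallest of their means. Scout takes $O(N\tau/b+M/r+R+1)$ batches. With probability $1-O(\eta)$, we have $L_\rho\le\mu_\rho(S)$ for all $\rho$, and every bottom arm $j$ satisfying*

$$\tau\ge K_0\big(C_j+\Delta_j^{-2}\log\tfrac1\eta\big),\qquad M\ge K_0\Delta_j^{-2}\log\tfrac N\eta\tag{3}$$

*is served.*

**Algorithm 3: ScoutRacing**

Let $p=b/r$ and $\eta_u=c\delta/u^2$ for a small constant $c$. Start with $S=[n]$, $A=\emptyset$, $\tau_0=t_0=0$, $L_\rho=-\infty$ and $U_\rho=+\infty$. Write $N=|S|$ and $k'=k-|A|$. Whenever $k'\le0$ or $k'\ge N$, output $A$ or $A\cup S$, respectively.

*Race.* For stages $u=1,2,\dots$, while $N>32p$:

1. Set $\tau_u=\max\{2\tau_{u-1},\lceil b/N\rceil\}$, $x_u=N\tau_u/b$ and $t_u=t_{u-1}+x_u$. The stage is *deep* if $(t_{u-1},t_u]$ contains a power of two. Set $y_u=t_u$ if it is deep and $y_u=x_u$ otherwise.
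2. Run Scout$(S,k',\lceil by_u/N\rceil,\lceil ry_u\rceil,\eta_u)$, and keep the larger of the old and new $L_\rho$. Update $U_\rho$, $\rho\le N-k'$, symmetrically by negating the rewards.
3. Pull every arm of $S$ $\tau_u$ times, and let $e_\rho=\sqrt{4\log(2\rho/\eta_u)/\tau_u}$. Discard $j$ if $\hat\mu_j+e_\rho<L_\rho$ for all $\rho\le k'$. Move $j$ to $A$ if $\hat\mu_j-e_\rho>U_\rho$ for all $\rho\le N-k'$.

*Finish.* For $v=1,2,\dots$, let $m=r2^v$. Pull every arm of $S$ $m$ times, and let $S'$ be the $k'$ empirically best. Pull every arm of $S$ $m$ times again. Output $A\cup S'$ if, in the second sample, every arm of $S'$ leads every arm of $S\setminus S'$ by at least $\sqrt{4\log(1/\eta_v)/m}$.

**Theorem 2.** *Let $\widetilde W=\sum_i\big(C_i+\Delta_i^{-2}\log(\lambda_i/\delta)\big)$. With probability at least $1-\delta$, ScoutRacing outputs the top $k$ arms within*

$$O\Big(\frac{\widetilde W}b+\frac{D+\Delta^{-2}\log\lambda}r+\min\Big\{\log n,\ \Lambda\big(\log\log\tfrac n\delta\big)^2\Big\}\Big)\tag{4}$$

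*batches.*

Since $C_i\le\Delta_i^{-2}\log2n$ and $D\le\Delta^{-2}\log(n/\delta)$, no term of (4) exceeds its counterpart in (1) by more than a constant factor. Each of the first two can be smaller by a factor $\log n$. In the first example of Section 3, the bound falls from $\log n$ to $\log^*n\,(\log\log n)^2$.

By Theorem 1, (4) is optimal up to a constant on Gaussian instances whenever $\delta\le1/\lambda$ and $\Phi\ge\log n$. The second condition holds, for example, if $b\le n/\log n$. In all cases (4) is within a factor $O\big((\log\log\frac n{\delta\Delta})^2\big)$ of $\Phi$.

## 5 Future Work

Theorem 2 does not reach $\Phi$ up to a constant in every regime. Some iterated-logarithm loss is unavoidable for a single algorithm, even with two arms [14]. For $k=b=r=1$, however, the expected-cost bounds of [4, 5] pay it only on the smallest gap, whereas $\widetilde W$ pays it on every arm. We do not know whether one algorithm achieves $O(\Phi+\Delta^{-2}\log\lambda/r)$ for all $b$ and $r$. The fixed budget setting is also not addressed here.

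# Supplementary Material

## A Proof of Lemma 1

By negating rewards we may assume that $i$ is a top arm. Let $m=\lfloor z\rfloor$, and call the first $m$ rewards of an arm its *prefix*. Let $G$ be the event that the prefix of $i$ has sum at most $m\mu_i+3\sqrt m$, so $P(G)\ge0.998$. Let $Q$ be the law of this prefix given $G$.

**Clones.** Take a bottom arm $j$ and put $g=\mu_i-\mu_j$. On the support of $Q$, the ratio of the prefix density of $j$ to that of $i$ is at least
$$e^{-3g\sqrt m-mg^2/2}\ge e^{-zg^2-9/2}.$$
So the prefix law of $j$ dominates $w_jQ$, where $w_j=e^{-zg^2-5}$. We may therefore draw that prefix from $Q$ with probability $w_j$, in which case we call $j$ a *clone*, and from a residual law otherwise. Do this independently for all bottom arms.

The number $X$ of clones has mean $w=e^{-5}Z_i(z)\ge10^4$ and variance at most $w$. Hence, for every event $\mathcal E$,

$$E[X\mathbf 1_{\mathcal E}]\le wP(\mathcal E)+\sqrt w\le w\,(P(\mathcal E)+0.01).\tag{5}$$

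**Symmetry.** Let $F_j=G\cap\{j\text{ is a clone}\}$. Given $F_j$, the prefixes of $i$ and $j$ are i.i.d. and independent of the other arms. Interrupt the run when the algorithm stops, or when it has chosen, but not yet observed, a batch that takes the count of $i$ or $j$ above $z$. The interrupted run sees only the prefixes of these two arms. Its law given $F_j$ is therefore invariant under exchanging $i$ and $j$.

Let $E_j$ be the event that the interrupted run ends with a batch taking $i$ above $z$. Given $F_j$, ending with a batch taking $j$ above $z$ is equally likely. Ending with a correct output is at most as likely as ending with a wrong one, because the exchange turns a correct output into a wrong one. Thus
$$P(F_j)\le2P(F_j\cap E_j)+2P(F_j\cap\{\text{error}\}).$$
Summing over $j$ and using (5),
$$\sum_jP(F_j\cap E_j)\ge(0.499-0.11)w\ge0.38w.$$
Since $E_j\subseteq\{T_i>z\}$, another use of (5) gives $P(T_i>z)\ge1/3$.

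Let $V$ be the event in (a), and suppose $P(V)<1/4$. By (5), $\sum_jP(F_j\cap E_j\setminus V)\ge0.12w$. On $E_j\setminus V$ the last batch takes $i$ to at least $z'$. Given $F_j$, the last batch is equally likely to take $j$ to at least $z'$. So $\sum_jP(T_j\ge z')\ge0.12w$, which implies (b). ∎

## B Proof of Theorem 1

### B.1 Lower bound

Symmetrize the algorithm. Let $B$ be its number of batches, and assume $EB<\infty$. We have $\sum_iT_i\le bB$ and $T_i\le rB$. Also $EB\ge0.8$, since an answer given without data is wrong on one of any two instances with different answers, which forces $P(B=0)\le2\delta$.

We use the following inequality [15, Lemma 1]. For Gaussian means $\mu,\nu$ and an event $\mathcal E$ determined by a terminated run,

$$\tfrac12\sum_iE_\mu[T_i](\mu_i-\nu_i)^2\ge\mathrm{kl}\big(P_\mu(\mathcal E),P_\nu(\mathcal E)\big),\tag{6}$$

where kl is the binary relative entropy. Truncating at a finite horizon and passing to the limit shows that termination under $\nu$ is not required.

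**Single arms.** Move $\mu_i$ just past the nearest mean on the opposite side, breaking any tie by an arbitrarily small perturbation. Call this *flipping* $i$. Then (6) gives $ET_i\gtrsim\Delta_i^{-2}\log(1/\delta)$.

If $\rho\ge K_*^2$, take $z=\log\rho/(2g_{i,\rho}^2)$. Then $Z_i(z)\ge\sqrt\rho\ge K_*$, and Lemma 1 gives $ET_i\ge z/3$. Smaller $\rho$ are covered by the previous bound. Hence

$$ET_i\gtrsim C_i+\Delta_i^{-2}\log(1/\delta),\tag{7}$$

and (2) yields $EB\gtrsim D/r$.

**The term $W/b$.** This step follows [4]. For each occupied scale $s$, let $j_s$ minimize $\Delta_j^2ET_j$ within the scale, and let $\alpha_s$ be the minimum. Fix $a\ge1$. Let $I$ be the set of scales for which $\alpha_s\le a$ and $j_s$ is a bottom arm. Put $J_s=(4^s/100,\,16a4^s]$.

For $s\in I$, Markov's inequality gives $P(T_{j_s}>16a4^s)\le1/4$. For the other end, interrupt the run before $j_s$ exceeds $4^s/100$ pulls. Flipping $j_s$ changes the law of this run by relative entropy at most $1/200$ in the limit of small perturbations, and hence by total variation at most $0.05$. Correctness on both instances gives $P(T_{j_s}\le4^s/100)\le2\delta+0.05\le1/4$. So $P_\mu(T_{j_s}\in J_s)\ge1/2$.

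Let $o=j_{\min I}$, and obtain $\nu$ from $\mu$ by raising the mean of $o$ to $\mu_k$. Obtain $\nu^s$ from $\nu$ by exchanging $o$ and $j_s$. Relative to $\mu$, the instance $\nu^s$ moves $j_s$ by $\Delta_{j_s}$ and $o$ by at most $\Delta_o$, so the left side of (6) is at most $a$. By symmetry and $\mathrm{kl}(x,y)\ge x\log(1/y)-\log2$,
$$P_\nu(\text{stop},\,T_o\in J_s)=P_{\nu^s}(\text{stop},\,T_{j_s}\in J_s)\ge e^{-2a}/4.$$
A number lies in $O(\log 2a)$ of the windows $J_s$, so $|I|\lesssim e^{3a}$. The same holds for the scales where $j_s$ is a top arm.

Summing over integers $a$ gives $\sum_se^{-4\alpha_s}=O(1)$. By Gibbs' inequality,
$$H\sum_sq_s\log\frac1{q_s}\le4H\sum_sq_s\alpha_s+O(H)\le4\sum_iET_i+O(H).$$
Together with (7), this gives $W\lesssim\sum_iET_i\le b\,EB$.

**The term $\Lambda$.** Note that $Z=Z_k+Z_{k+1}$. For each $u<\Lambda$ with $Z(z_u)\ge2K_*$, choose $i\in\{k,k+1\}$ with $Z_i(z_u)\ge Z(z_u)/2$. Apply Lemma 1 with $z=z_u$ and $z'=z_{u+1}$.

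Each of the two arms visits at most $B$ of the disjoint intervals $(z_u,z_{u+1})$. So (a) holds for at most $8EB$ indices. Each index for which (b) holds contributes at least $b/(2K_*)$ to
$$\sum_u(z_{u+1}-z_u)\,E|\{j:T_j\ge z_{u+1}\}|\le\sum_jET_j\le b\,EB,$$
so there are at most $2K_*EB$ of these.

The remaining indices have $1<Z(z_u)<2K_*$. They satisfy $z_u\le2D$ by (2), and $z_{u+1}-z_u\ge b/(2K_*)$. Their number is $O(1+D/b)=O(EB)$. Hence $\Lambda\lesssim EB$, and $EB\gtrsim\Phi$.

### B.2 Upper bound

Let $\hat\mu_T$ be the average of the first $T$ rewards of an arm with mean $\mu$. Ville's inequality, applied to the supermartingale $\exp(aT(\hat\mu_T-\mu)-Ta^2/2)$, gives

$$P(\exists T\ge m:\hat\mu_T-\mu\ge a)\le e^{-ma^2/2},\tag{8}$$

and likewise for the lower tail. Call arm $i$ *$z$-steady* if its average is within $d_i/2$ of $\mu_i$ for all $T\ge32z$. By (8), the expected number of arms that are not $z$-steady is at most $2Z(z)$.

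**Test sizes.** We have $\sum_s\pi_s\le1$ and $\pi_{s+1}\le2\pi_s$, so $m_s^\sigma$ is nondecreasing in $s$. If $j\in\Gamma_s^\sigma$, then $s\le s(j)+5$ and $m_s^\sigma\le m(j)$. In particular, no request exceeds $\bar m$. We also have
$$\varepsilon_{s(j)+5}\ge d_j/32,\qquad 192\,\pi_{s(j)+5}\ge\max\{q_{s(j)},\,2^{s(j)-s(k)}\}.$$
It follows that
$$m(j)\lesssim C_j+\Delta_j^{-2}\Big(\log\tfrac1\delta+\min\big\{\log\tfrac1{q_{s(j)}},\,s(k)-s(j)\big\}\Big).$$
Therefore $\sum_jm(j)\lesssim W$ and $\bar m\lesssim D$.

**Labels.** On any instance, (8) shows that an arm with mean at least $\theta$ is labelled $-$ with probability at most $\sum_s\delta\pi_s\le\delta$. The symmetric statement holds for $+$.

On the target instance, the same calculation bounds the probability of mislabelling the $\rho$-th arm from the boundary on either side by $\delta/(4\rho^2)$. These bounds sum to less than $\delta$. A $2D$-steady arm $j$ that reaches $\bar m$ pulls is labelled, because $\bar m\ge m(j)$ and $d_j/2\ge\varepsilon_{s(j)+5}$. So all arms receive correct labels with probability at least $1-\delta-2Z(2D)\ge1-2\delta$.

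**Number of pulls.** Suppose arm $j$ is $z_u$-steady and has fewer than $\bar m$ pulls at step (b) of iteration $u$. Then $\sigma$ is its true side and $d_j/16<\varepsilon_s\le3d_j/8$. Thus $j\in\Gamma_s^\sigma$, and $j$ is labelled in this iteration unless $|\Gamma_s^\sigma|\le Z(z_u)$. The sets $\Gamma_s^\sigma$ are nested on each side. Hence the expected number of arms still running after iteration $u$ is at most $4Z(z_u)$, and this also holds for $u=0$.

It follows that the expected cost of the steps (a) is at most
$$n+32\sum_{u<\Lambda}(z_{u+1}-z_u)\cdot4Z(z_u)=n+128b\Lambda.$$
The expected cost of step 2 is at most $4\bar m$.

For the steps (b), fix $\sigma$ and $s$, and let $u$ be the first iteration with $Z(z_u)<|\Gamma_s^\sigma|$. An arm can be raised to $m_{s'}^\sigma$ with $s'\ge s$ only from iteration $u$ on. Such an arm either belongs to $\Gamma_s^\sigma$ or is not $z_u$-steady. The expected number of these arms is at most $3|\Gamma_s^\sigma|$. With $m_{-1}^\sigma=0$, the expected cost of the steps (b) is therefore at most
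$$3\sum_{\sigma,s}(m_s^\sigma-m_{s-1}^\sigma)|\Gamma_s^\sigma|\le3\sum_jm(j).$$
In total, $E\sum_iT_i\lesssim W+b\Lambda$.

**Number of batches.** Fill each batch greedily with outstanding pulls, at most $r$ per arm. At most $\sum_iT_i/b$ batches are full. In any other batch, the arm that finishes last either receives $r$ pulls or completes one of its at most $2\Lambda+1$ requests. So there are at most $\bar m/r+2\Lambda+1$ other batches, and Label takes $O(\Phi)$ batches in expectation.

**Correctness on all instances.** Attempt $a=1,2,\dots$ runs Label twice independently with $\delta_a=\delta2^{-a-1}$. It answers if both runs label all arms identically and exactly $k$ labels are $+$.

If the first run proposes a wrong set, some arm labelled $+$ has a smaller mean than some arm labelled $-$. One of these two is then on the wrong side of $\theta$, and the second run repeats its label with probability at most $\delta_a$. Alternate the batches of the attempts with those of any $\delta/2$-correct algorithm, and return the first answer. The result is $\delta$-correct.

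On the target instance, each attempt fails to answer with probability at most $4\delta_a\le0.1$, and attempt $a$ costs $O(a\Phi)$ batches in expectation. Hence $B^*=O(\Phi)$.

**High-probability guarantees.** Take an algorithm as in the last sentence of the theorem. Let attempt $a$ run $h$ copies of it, each cut off at $B$ batches, and answer only when a strict majority of the copies agree. The attempt errs on any instance, or fails to answer on the target, with probability at most $(4\delta)^{h/2}$. This is at most $\delta_a$ for some $h=O(a)$. The construction above then gives $B^*=O(B)$, so $B=\Omega(\Phi)$. ∎

## C Proof of Lemma 2

**Cost.** Pulling $N'$ arms $m$ times each takes at most $N'm/b+m/r+1$ batches. Round $h$ involves at most $\lceil N/\gamma^{h-1}\rceil$ arms, and step 4 at most $\lceil N/\gamma^R\rceil$. Since $\gamma\ge4$, $2^R\tau\le2M'$ and $M'\le\gamma^R\tau$, the total number of pulls is $O(N\tau+M)$. The per-arm sample sizes sum to $O(M)$. This gives the stated cost.

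**Validity.** With probability at least $1-\eta$, all estimates in steps 1 and 4 are within their radii of the true means. Assume this from now on. Then $L_\rho$ is at most the $(k'+1-\rho)$-th largest mean in $S$, which is $\mu_\rho(S)$.

**Serving.** It suffices to treat the highest bottom arm $j$ satisfying (3). Write $g_\rho=g_{j,\rho}$. Then
$$\tau g_\rho^2\ge K_0\log(2\rho/\eta),\qquad\mu_\rho(S)\ge\mu_j+g_\rho.$$
If $\rho>N^{1/4}$ or $N\le\eta^{-4}$, then $\log(4N/\eta)\le5\log(2\rho/\eta)$, so the radius in step 1 is at most $g_\rho/4$. The $k'+1-\rho$ best arms of $S$ then have step-1 LCBs of at least $\mu_j+g_\rho/2$, as required.

Now let $N>\eta^{-4}$ and $\rho\le\rho_0$. If any arms were removed in step 2, the previous case shows that their LCBs are at least $\mu_j+g_{\rho_0+1}/2$. Among the other arms, let $a_\rho$ be the $(\rho_0+1-\rho)$-th best. Its mean is at least $\mu_\rho(S)$. Since $\gamma^R\lesssim\log^2N$, two of $a_1,\dots,a_{\rho_0}$ share a final block with probability $O(N^{-1/2}\log^2N)=O(\eta)$.

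Follow the successive winners of the blocks containing $a_\rho$. In round $h$ the previous winner meets fewer than $\gamma$ rivals. So the winner's mean drops by more than $g_\rho/(8h^2)$ with probability at most
$$\gamma\exp\Big(-\frac{2^h\tau g_\rho^2}{256h^4}\Big)\le\frac2\eta\Big(\frac\eta{2\rho}\Big)^{3h}.$$
These probabilities sum to $O(\eta)$ over $h$ and $\rho$.

Outside these events, the arms $a_\rho$ lead to distinct finalists with means at least $\mu_j+3g_\rho/4$. By (3), $M'\Delta_j^2\ge(K_0/2)\log(N/\eta)$, so the radius in step 4 is at most $\Delta_j/8$. The removed arms and the finalists of $a_\rho,\dots,a_{\rho_0}$ are thus $k'+1-\rho$ arms with LCBs of at least $\mu_j+g_\rho/2$. ∎

## D Proof of Theorem 2

Let $N_u$ be the number of arms entering stage $u$, and let $\ell_u=\log(1/\eta_u)$. Call arm $j$ *due* at stage $u$ if
$$\tau_u\ge2K_0(C_j+\Delta_j^{-2}\ell_u).$$
"Served" now refers to the stored references, so a served arm remains served.

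**The good event.** Condition on a past with no wrong decision and no invalid reference. Old references stay valid, because removing arms cannot decrease $\mu_\rho(S)$. With probability $1-O(\eta_u)$, stage $u$ has the following properties.

1. Both scouts satisfy Lemma 2.
2. No wrong decision is made.
3. At most $N_u/16$ arms that are due and served survive.
4. No arm with $\tau_u\Delta_j^2\ge4K_0\log(n/\eta_u)$ survives.

For property 2, the top arm with mean $\mu_\rho(S)$ is discarded only if it is underestimated by $e_\rho$. This has probability at most $(\eta_u/2\rho)^2$. Bottom arms are symmetric.

For property 3, a due arm has $e_\rho\le g_{j,\rho}/4$. If it is also served, it survives only when its estimate is off by $\Delta_j/4$ towards the boundary. This has probability at most $e^{-\tau_u\Delta_j^2/32}\le\eta_u$, and Markov's inequality applies.

An arm as in property 4 is due and satisfies (3). It survives with probability at most $\eta_u/n$.

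For small $c$, all stages have these properties with probability at least $1-\delta/2$. Assume that they do.

**A recurrence.** Call stage $u$ *fresh* if $\tau_u>2\tau_{u-1}$, and let $F$ be the number of fresh stages. A fresh stage has $2^{u-1}b/n\le\tau_u\le b$, so $u\le1+\log_2n$. We have $x_1\le1+n/b$, and $x_u\le2$ for the other fresh stages. Since every $x_u\ge1$, we also have $t_{u+1}\le3t_u$.

Say that stage $u$ *stalls on a side* if more than $N_u/32$ of its arms on that side are due but not served. Let $n_u$ count its arms that are not due. Without a stall, $N_{u+1}\le n_u+N_u/8$. So if stage $u+1$ is not fresh,
$$x_{u+1}\le\frac{2\tau_un_u}b+\frac{x_u}4+2x_u\mathbf 1\{u\text{ stalls}\}.$$
Since $u\le1+\log_2\tau_u$, an arm $j$ that is not due has $\tau_u\lesssim C_j+\Delta_j^{-2}\log(\lambda_j/\delta)$. The $\tau_u$ at least double, so $\sum_u\tau_un_u\lesssim\widetilde W$. Summing the recurrence gives, for every stage $v$,

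$$t_v\lesssim F+\frac{\widetilde W}b+\sum_{u<v,\ u\text{ stalls}}x_u.\tag{9}$$

**What a stall implies.** Suppose stage $u$ stalls on the bottom side; the top side is symmetric. More than $p$ bottom arms are due and not served. Let $j$ be the one with the largest index, and put $i=k+\lfloor p\rfloor+1\le j$. By the definition of $D$, we have $\Delta_i^{-2}\log2p\le D$.

Arm $j$ meets the first condition of (3), so it violates the second:
$$\frac{\tau_uN_u}p=rx_u<K_0\Delta_j^{-2}(\log N_u+\ell_u)\le K_0\Delta_j^{-2}\log N_u+\frac{\tau_u}2.$$
Thus $\tau_u\Delta_j^2\le2K_0(p/N_u)\log N_u$. Because $j$ is due, $\tau_u\Delta_j^2\ge2K_0$, so $N_u\le p\log N_u$. Consequently

$$\log N_u\lesssim\log2p,\qquad N_u\lesssim p\log2p,\qquad\tau_u\le\frac{\Delta_j^2}{\Delta_i^2}\tau_u\lesssim\frac{pD}{N_u}.\tag{10}$$

On the bottom side, $\Delta_j/g_{j,\rho}=\Delta_j/(\Delta_j+\mu_{k+1-\rho}-\mu_k)$ is nondecreasing in $\Delta_j$. Hence $C_i\Delta_i^2\le C_j\Delta_j^2$. Since $j$ is due, (10) gives

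$$C_i+\Delta_i^{-2}\ell_u\lesssim pD/N_u.\tag{11}$$

By (10), a stall has $x_u\lesssim\tau_u\log(2p)/r$. The stalls with $\tau_u\le D/\log2p$ therefore contribute $O(D/r)$ to (9), as a geometric sum. Call the other stalls *major*. They satisfy $\tau_u\ge\Delta_i^{-2}$.

**One deep stage ends the stalls on a side.** Let $u$ be a major stall as above. Let $v>u$ be a deep stage with $t_v\ge K_1D/r$, for a large constant $K_1$. We have $\ell_v-\ell_u\le2(v-u)$ and $\tau_v\ge2^{v-u}\tau_u$. So (10) and (11) give
$$2K_0(C_i+\Delta_i^{-2}\ell_v)\le O\Big(\frac{pD}{N_u}\Big)+4K_0(v-u)\tau_u\le O\Big(\frac{pD}{N_u}\Big)+\frac{\tau_v}2.$$
The scout of stage $v$ has $\tau\ge\max\{\tau_v,K_1pD/N_u\}$, which is at least the right side when $K_1$ is large. It also has
$$M\ge\tau\ge2K_0\Delta_i^{-2}\ell_v,\qquad M\ge K_1D\ge2K_0\Delta_i^{-2}\log N_v.$$
So $i$ satisfies (3) and is served, as are all arms below it. At most $p$ bottom arms remain unserved, and this side never stalls again.

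Put $\Psi=F+\widetilde W/b+D/r$. By (9), the first major stall, if there is one, occurs at $t=O(\Psi)$. Because $t$ grows by a factor of at most 3 per stage, the race ends or reaches a deep stage as above while $t=O(\Psi)$. Any later major stall is on the other side. By (9), the first such stall also occurs at $t=O(\Psi)$, and the same argument ends the stalls on that side. A last use of (9) shows that the race ends with $t=O(\Psi)$.

**Batch complexity of the race.** By Lemma 2, stage $u$ takes $O(y_u+R_u)$ batches, where $R_u\lesssim1+\log\log n/\log(u+1)$. Deep stages correspond to distinct powers of two, so $\sum_uy_u=O(\Psi)$. The number of stages is also $O(\Psi)$.

Let $J$ be the number of executed stages with $u\le1+\log_2n$, so that $F\le J$. Since $R_u=O(1)$ for $u\ge\sqrt{\log n}$, the race takes
$$O\big(\widetilde W/b+D/r+\min\{\log n,\,J\log\log n\}\big)$$
batches.

It remains to bound $J$. By property 4, the survivors of a stage $u\le J$ have $\tau_u\Delta_j^2\le\ell$, for a fixed $\ell=O(\log(n/\delta))$ with $\ell\ge1$. Put $\zeta_u=\tau_u/\ell$. Then $N_{u+1}\le eZ(\zeta_u)$, and this also holds for $u=0$. With $w=1+\lceil\log_2(2e\ell)\rceil$, as long as the race continues,
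$$\zeta_{u+w}\ge2e\,\tau_{u+1}\ge\zeta_u+\frac b{Z(\zeta_u)}.$$
The map $z\mapsto z+b/Z(z)$ is increasing, so $\zeta_{wa}\ge z_a$ whenever $wa\le J$. If $J\ge w\Lambda$, then at most $e$ arms survive stage $w\Lambda$ and the race ends there. Hence $J\le w\Lambda\lesssim\Lambda\log\log(n/\delta)$.

**The finish.** Since $N\le32p$, round $v$ takes $O(2^v)$ batches. A wrong set $S'$ contains a bottom arm and omits a top arm. This pair passes the second sample with probability at most $\eta_v$, and $\sum_v\eta_v\le\delta/4$.

Consider the first $v$ with $m\ge96D$ and $m\Delta^2\ge16\ell_v$. Since $v\le\log_2m$, it satisfies
$$2^v\lesssim1+(D+\Delta^{-2}\log\lambda)/r.$$
In this round, both estimates of every arm $i$ are within $\Delta_i/4$ of $\mu_i$, except with probability $4Z(3D)\le\delta/4$. For a top arm $i$ and a bottom arm $j$ we have $\Delta_i,\Delta_j\le\mu_i-\mu_j$, so $\hat\mu_i-\hat\mu_j\ge\Delta/2$ in both samples. The correct set is therefore proposed and accepted.

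The total failure probability is at most $\delta$, and adding the costs of the race and the finish gives (4). ∎
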